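\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{\Large Limits of quantum compressed sensing with product measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure state of dimension $n$ can be recovered from $n\polylog(n)$ random Pauli expectation values. We ask which local observables can replace the Pauli matrices, for $k$ subsystems of fixed dimension $d$ and $n=d^k$. For independent samples from the tensor power of a normalized tight frame, we give a complete answer: efficient compressed sensing of all pure states is possible if and only if the local observables are multiples of unitaries. For every other such frame there are $\gamma>0$ and pure states for which, with high probability, $n^{1+\gamma}$ expectation values are reproduced exactly by an almost orthogonal mixed state. For uniformly random single-qubit observables, trace-norm minimization without trace or positivity constraints fails even with $n^{1.22}$ settings. Tightness cannot be dropped from the classification. We show that $n\polylog(n)$ projections on random product vectors, either Haar distributed or coherent with a fixed photon cutoff per mode, determine every pure state among all states.
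\end{abstract}

\section{Introduction}

Tomography of a composite quantum system is usually carried out by measuring its parts separately. It is therefore fortunate that the standard example of quantum compressed sensing consists of product observables: a state of rank $r$ and dimension $n$ can be reconstructed from $O(rn\polylog(n))$ random Pauli expectation values \cite{letter,gross,liu}. Ohliger, Nesme, Gross, Liu, and Eisert \cite{source} extended this result to all tight frames whose elements obey the incoherence condition $\|w\|^2\le\nu/n$ with $\nu=O(\polylog(n))$; see also Ref.~\cite{manybody}.

This extension does not survive tensor products. A local parameter $\nu$ becomes $\nu^k$ on $k$ subsystems, which is a power of $n$ as soon as $\nu>1$. Ref.~\cite{source} asserts on these grounds that such product frames cannot be efficient for all states, and observes numerically that local random observables do worse than global ones. However, the incoherence condition is only sufficient, and no lower bound is proved there. The familiar lower bounds concern matrix entries \cite{candesrecht} or, at the level of logarithmic factors, Pauli matrices \cite{gross}. They rest on states for which most expectation values vanish exactly, a mechanism that is absent for general continuous frames. Parameter counting gives no obstruction either, since $O(rn)$ generic product observables distinguish all states of rank $r$ from one another \cite{kechwolf}.

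In this work, the local dimension is fixed and the observables are sampled independently. Our results are the following.
\begin{enumerate}
\item We \emph{classify} the normalized tight frames whose tensor powers allow efficient compressed sensing of all pure states. They are exactly those with $\nu=1$. All others need $n^{1+\gamma}$ settings for some $\gamma>0$ that depends on the frame. This holds for noiseless data, and it also rules out any certificate which makes no assumption on the state.

\item We obtain the \emph{explicit exponent} $1.22$ for the local random observables simulated in Ref.~\cite{source} and the convex program used there.

\item We show that the conclusion fails \emph{without tightness}. Projectors on product vectors have the largest possible operator norm. Nevertheless, under an anti-concentration condition on the local vectors, $n\polylog(n)$ of them determine all pure states among all states, and $n^{1+o(1)}$ suffice for rank $n^{o(1)}$. This applies to coherent-state projections on many modes with a fixed cutoff per mode.
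\end{enumerate}

Convex recovery from rank-one measurements has been established for Gaussian vectors, $4$-designs, and Clifford orbits \cite{phaselift,krt,clifford}. Those proofs use bounds on higher moments which degrade exponentially in $k$ for product vectors. Random product bases were studied numerically in Ref.~\cite{baldwin}. The recent Pauli-basis protocol of Ref.~\cite{grewal} solves a different problem, as it assumes purity and counts copies of the state. Here we count expectation values.

Section 2 fixes the setting, and Section 3 proves the classification. Section 4 treats product projectors. Section 5 contains the applications to local random observables and to coherent states. One borderline class of frames is handled in the appendix.

\section{Compressed sensing with product measurements}

We consider $k$ subsystems of dimension $d\ge2$, set $n=d^k$, and let $k\to\infty$. ``With high probability'' means with probability tending to one. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ denote the trace, Frobenius, and operator norms, and $(X,Y)=\Tr(X^\dagger Y)$. Logarithms are natural.

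\begin{definition}[Normalized tight frame]
A normalized tight frame on $\CC^d$ is the law $\mu$ of a random Hermitian matrix $u$ with $\|u\|_2=1$ and $\EE(u,X)^2=\|X\|_2^2/d^2$ for all Hermitian $X$. It is called unitary if $u^2=\id/d$ almost surely.
\end{definition}

Unitary frames are those with $\|u\|^2\le1/d$, that is, with $\nu=1$. Let $w$ be the tensor product of $k$ independent copies of $u$. Tightness says that $\EE\,u\otimes u$ is $d^{-2}$ times the swap operator. Hence, for every complex matrix $X$,
\begin{equation}\label{eq:tight}
\EE|\Tr(wX)|^2=\frac{\|X\|_2^2}{n^2},\qquad \EE\,wXw=\frac{\Tr X}{n^2}\,\id .
\end{equation}
We draw independent copies $w_1,\dots,w_m$ of $w$ and call the numbers $(w_i,X)$ the \emph{data} of $X$. The reconstruction procedure of Ref.~\cite{source} for a state $\rho$ is
\begin{equation}\label{eq:program}
\min_{X=X^\dagger}\|X\|_1\quad\text{subject to}\quad(w_i,X)=(w_i,\rho),\quad i=1,\dots,m.
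\end{equation}

\begin{definition}[Efficiency for pure states]
The frame $\mu$ is efficient for pure states if, for some $m=O(n\polylog(n))$, each pure state $\rho$ is the unique solution of (\ref{eq:program}) with probability greater than $1/2$.
\end{definition}

\section{Limits for product tight frames}

\begin{theorem}[Lower bound for product frames]\label{th:lower}
Let $\mu$ be a normalized tight frame on $\CC^d$ which is not unitary. There are $\gamma>0$ and pure states $\rho=\rho(k)$ such that, for $m\le n^{1+\gamma}$, the following hold with high probability.
\begin{itemize}
\item[(a)] Some positive semidefinite matrix of trace at most $1/3$ has the same data as $\rho$.
\item[(b)] Some density matrix $\rho'$ with $\|\rho'\|\le n^{-1/2}$ has the same data as $\rho$.
\end{itemize}
\end{theorem}

By (a), every solution of (\ref{eq:program}) is at least $2/3$ away from $\rho$ in trace norm. By (b), knowing that the unknown matrix is a state does not help, because the data cannot exclude a state whose fidelity with $\rho$ is at most $n^{-1/2}$. Conversely, tight frames with $\|w\|^2\le1/n$ recover all pure states from $O(n\polylog(n))$ samples by Theorem 5 of Ref.~\cite{source}, which extends Ref.~\cite{liu}. This gives the classification.

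\begin{corollary}[Efficient product frames]\label{cor:class}
A normalized tight frame on $\CC^d$ is efficient for pure states if and only if it is unitary.
\end{corollary}

To prove Theorem~\ref{th:lower}, we take for $\rho$ a random pure state at high temperature, in the sense of Ref.~\cite{tpq}. Its data fluctuate most for those observables which also respond most strongly to a perturbation of the corresponding thermal state. The data can therefore be imitated by a small perturbation. Most of the work lies in making the imitation exact while keeping it positive.

The construction has a small parameter $t>0$, independent of $k$, which is fixed at the end. We write $x\lesssim y$ if $x\le n^{Ct}y$ with high probability, where $C$ depends on $\mu$ but \emph{not} on $t$. Such a bound is meant to hold simultaneously for all values of any free index or vector. Constants and logarithms are absorbed by this notation, and for $x\ge0$ Markov's inequality gives $x\lesssim\EE x$. The constant $c\in(0,1/4]$ is sufficiently small and also independent of $t$.

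\subsection{The state}

Since $\mu$ is not unitary, there is a traceless Hermitian $A$ with $\|A\|=1$ for which $\xi=\Tr(Au^2)$ is not almost surely zero. Let $g$ be a standard complex Gaussian vector in $\CC^n$, independent of the observables, and set
\[
\tau_1=\frac{\id+tA}{d},\qquad \tau=\tau_1^{\otimes k},\qquad \Psi=\tau^{1/2}g,\qquad \rho=\frac{\ket\Psi\bra\Psi}{\|\Psi\|^2},\qquad y_i=(w_i,\rho).
\]
Note that $\|\tau\|\lesssim1/n$ and $\|\tau^{-1}\|\lesssim n$. It suffices to prove the theorem for this random state, since averaging then yields a fixed state for each $k$. We may also take $m=\lfloor n^{1+\gamma}\rfloor$.

\begin{lemma}[Size of the data]\label{lem:data}
For every sufficiently small $t$ there is $\gamma\in(0,t]$ such that $|y_i|\lesssim1/n$ and, with high probability,
\begin{equation}\label{eq:small}
\sum_{i=1}^m\frac{y_i^2}{\Tr(\tau w_i^2)}\le n^{-\gamma/2}.
\end{equation}
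\end{lemma}

\begin{proof}
Let $\chi=\Tr(uAuA)$. We have $|\xi|,|\chi|\le1$, and (\ref{eq:tight}) for one subsystem gives $\EE\xi=\EE\chi=0$. Therefore
\[
d\;\EE\frac{\Tr(u\tau_1u\tau_1)}{\Tr(\tau_1u^2)}
=\EE\frac{1+2t\xi+t^2\chi}{1+t\xi}
=1+t^2\,\EE\frac{\chi-\xi^2}{1+t\xi}
=1-t^2\,\EE\xi^2+O(t^3).
\]
Define $\gamma$ by setting this number equal to $d^{-2\gamma}$. For small $t$ we get $0<\gamma\le t$.

Given $w$, the variable $\bra\Psi w\ket\Psi$ has mean $\Tr(\tau w)$ and variance $\Tr(w\tau w\tau)$. It follows that
\[
\EE\sum_i\frac{\bra\Psi w_i\ket\Psi^2}{\Tr(\tau w_i^2)}
\le mn^{-1-2\gamma}+\frac{m\|\tau^{-1}\|\,\|\tau\|_2^2}{n^2}
\le n^{-\gamma}+n^{-1+O(t)}.
\]
Moreover, $\|\Psi\|^2$ has mean $1$ and variance $\Tr\tau^2\to0$. Markov's inequality gives (\ref{eq:small}).

By (\ref{eq:tight}), $\sum_i(\tau,w_i)^2\lesssim n^{-2}$. The difference $\bra\Psi w_i\ket\Psi-(\tau,w_i)$ is a linear combination of independent centered exponential variables, whose coefficients have Euclidean norm at most $\|\tau\|$. Bernstein's inequality and a union bound show that all these differences are $O(\|\tau\|\log n)$ with high probability. Hence $|y_i|\lesssim1/n$.
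\end{proof}

\subsection{Properties of the sampled observables}

\begin{lemma}[Almost orthogonality]\label{lem:sample}
For sufficiently small $t$, the following hold.
\begin{itemize}
\item[(i)] If each $X_j$ is independent of $w_j$, then $\sum_j|\Tr(w_jX_j)|^2\lesssim n^{-1}\max_j\|X_j\|_2^2$.
\item[(ii)] If each $X_j$ is a function of $w_j$, then $\sum_{i\ne j}|\Tr(w_iX_j)|\lesssim\|X_j\|_2$.
\item[(iii)] For all $a\in\mathbb R^m$, we have $\|\sum_ia_iw_i\|\lesssim\|a\|_\infty$.
\item[(iv)] Delete every observable which equals an earlier one up to sign. With high probability, the Gram matrix $G_{ij}=(w_i,w_j)$ of the remaining ones satisfies $\|G-\id\|\le n^{-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sum $\sum_j|\Tr(w_jX_j)|^2/\|X_j\|_2^2$, taken over the nonzero $X_j$, has expectation at most $m/n^2$.

(ii) Given $w_j$, the terms divided by $\|X_j\|_2$ are independent, lie in $[0,1]$, and have mean at most $1/n$. By the Chernoff bound, their sum exceeds $6n^t$ with probability at most $2^{-6n^t}$. Take a union bound over $j$.

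(iii) The norm is at most $\|a\|_\infty\sup_\phi\sum_i|\bra\phi w_i\ket\phi|$, where $\phi$ ranges over unit vectors. By symmetrization and the contraction principle \cite{lt}, the supremum has expectation at most $m/n+4\,\EE\|\sum_i\epsilon_iw_i\|$, with independent random signs $\epsilon_i$. Since $\EE w^2=\id/n$ and $\|w\|\le1$, the matrix Bernstein inequality \cite{tropp} bounds the last expectation by $O(\sqrt{(m/n)\log n}+\log n)$.

(iv) Let $u,u'$ be independent and $q=\EE(u,u')^4$. Then $q\le\EE(u,u')^2=d^{-2}$. If equality holds, then $(u,u')\in\{0,\pm1\}$ almost surely, and $G=\id$ after the deletion. Otherwise, we expand the fourth moment of the full Gram matrix into closed walks on four, three, or two distinct indices. By (\ref{eq:tight}),
\begin{equation}\label{eq:gram}
\EE\Tr(G-\id)^4\le m^4n^{-6}+2m^3n^{-4}+m^2q^k.
\end{equation}
For $q<d^{-2}$ and small $t$, this is at most $n^{-5c}$. Markov's inequality proves the claim.
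\end{proof}

Observables of large operator norm have to be treated separately. We will call some product observables \emph{heavy}, by a rule which inspects only the observable in question. Let $J$ be the set of indices of heavy samples, and let $\Pi$ project on the common kernel of the $w_j$ with $j\in J$. Define $\Pi_j$ in the same way with $w_j$ left out. Thus $\Pi_j$ is independent of $w_j$, and $\Pi_j=\Pi$ for $j\notin J$. Finally, put
\[
\eta=n^{-2t}\|\tau^{-1}\|^{-1},\qquad\text{so that}\qquad n\eta\to0,\quad 1/\eta\lesssim n .
\]

\begin{lemma}[Heavy observables]\label{lem:heavy}
The rule can be chosen so that, for small $t$, the following hold with high probability.
\begin{itemize}
\item[(i)] $\Tr(\id-\Pi)=o(n)$, and for $j\notin J$ both $\|w_j\|$ and $\|(\id-\Pi)w_j\|_2$ are at most $n^{-c}$.
\item[(ii)] There is $K\ge0$ with $\Tr K\le n^{-3/4}$ such that $|(w_j,K)|\le n^{-5/4}$ for $j\notin J$, and $|(w_j,K+\eta\id)-y_j|\le n^{-5/4}$ for $j\in J$.
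\end{itemize}
\end{lemma}

\begin{proof}
Let $p$ be the probability that $u$ has rank one. Then $p\le\EE(\Tr u)^2=1/d$. The borderline case $p=1/d$ is treated in the appendix.

If $p<1/d$, no observable is declared heavy, so that $J=\emptyset$, $\Pi=\id$, and we can take $K=0$. Since $\EE\|u\|^l\to p$ as $l\to\infty$, there are $l$ and $b>0$ with $\EE\|u\|^l\le d^{-1-3b}$. Then $\PP(\max_j\|w_j\|>n^{-b/l})\le mn^{-1-2b}$, which tends to zero for $t\le b$.
\end{proof}

The next lemma removes small errors in the data at a controlled cost in operator norm.

\begin{lemma}[Exact correction]\label{lem:correct}
With high probability, the following holds for every Hermitian $\Delta$. If its data vector is $e+f$, where $f$ vanishes on $J$, then some Hermitian $X$ with the same data satisfies
\[
\|X\|\lesssim\|e\|_\infty+n^{-c/2}\|f\|_2 .
\]
\end{lemma}

\begin{proof}
It suffices to match the data on the observables retained in Lemma~\ref{lem:sample}(iv). We restrict to these and take $X=\sum_i\big(G^{-1}(e+f)\big)_iw_i$, where $G^{-1}=\sum_{l\ge0}(\id-G)^l$.

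By Lemma~\ref{lem:sample}(ii), the rows of $\id-G$ have $\ell_1$-norm $\lesssim1$. Hence the terms with $l\le2/c$ have norm $\lesssim1$ as operators on $\ell_\infty$. The others have norm at most $\sqrt m\,n^{-cl}$ on $\ell_\infty$, and these bounds sum to $o(1)$. Thus $\|G^{-1}e\|_\infty\lesssim\|e\|_\infty$. We also have $\|G^{-1}f-f\|_\infty\le2n^{-c}\|f\|_2$.

The entries of $f$ of modulus greater than $n^{-c/2}\|f\|_2$ have total $\ell_1$-norm at most $n^{c/2}\|f\|_2$. By Lemma~\ref{lem:heavy}(i), they contribute at most $n^{-c/2}\|f\|_2$ to $\|X\|$. All remaining coefficients are covered by Lemma~\ref{lem:sample}(iii).
\end{proof}

\subsection{A mixed state with the same data}

We can now prove Theorem~\ref{th:lower}. Set $a_j=y_j/(2\Tr(\tau w_j^2))$ for $j\notin J$, set $a_j=0$ for $j\in J$, and define
\[
L=\sum_ja_jw_j,\qquad M=\tfrac12\id+2L,\qquad \rho_0=\Pi M\tau M\Pi+K+\eta\id .
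\]
Let $L_j=L-a_jw_j$ and $M_j=\frac12\id+2L_j$. These matrices are independent of $w_j$. Lemmas~\ref{lem:data} and \ref{lem:sample}(iii) give $|a_j|\lesssim1$ and $\|L\|,\|L_j\|\lesssim1$.

We first bound the trace. In
\[
\Tr(L\tau L)=\sum_ja_j^2\Tr(\tau w_j^2)+\sum_ja_j\Tr(w_j\tau L_j),
\]
the first sum tends to zero by (\ref{eq:small}). Since $\|\tau L_j\|_2\lesssim n^{-1/2}$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:sample}(i) show that the second has modulus $\lesssim n^{-1/2}$. Hence $\|M\tau^{1/2}\|_2\le\frac12+o(1)$, and
\begin{equation}\label{eq:trace}
\Tr\rho_0\le\tfrac14+o(1).
\end{equation}

Next we compute the data. For $j\in J$ we have $\Pi w_j=0$, so $(w_j,\rho_0)$ is within $n^{-5/4}$ of $y_j$. For $j\notin J$, write
\[
D_j=M\tau M-M_j\tau M_j=2a_j(w_j\tau M_j+M_j\tau w_j)+4a_j^2w_j\tau w_j .
\]
Then $\|D_j\|_2\lesssim1/n$, and
\begin{equation}\label{eq:split}
(w_j,\rho_0)=(w_j,\Pi_jM_j\tau M_j\Pi_j+\eta\id)+(w_j,K)+(\Pi w_j\Pi,D_j).
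\end{equation}
By Lemma~\ref{lem:sample}(i), the first terms on the right form a vector of Euclidean norm $\lesssim1/n$. The second term has modulus at most $n^{-5/4}$. In the third, we may replace $\Pi w_j\Pi$ by $w_j$ with an error $\lesssim n^{-1-c}$, by Lemma~\ref{lem:heavy}(i). The choice of $a_j$ gives
\[
(w_j,D_j)=y_j+8a_j\operatorname{Re}\Tr(w_j^2\tau L_j)+4a_j^2\Tr(\tau w_j^3).
\]
Both $\|w_j^2\tau\|_2$ and $|\Tr(\tau w_j^3)|$ are at most $\|w_j\|\,\|\tau\|\lesssim n^{-1-c}$. Using Lemma~\ref{lem:sample}(ii) with $X_j=w_j^2\tau$, we conclude that $|(w_j,D_j)-y_j|\lesssim n^{-1-c}$.

Thus the data of $\rho-\rho_0$ have the form $e+f$, where $\|e\|_\infty\lesssim n^{-1-c}$, $\|f\|_2\lesssim1/n$, and $f$ vanishes on $J$. The data of $-\Pi/n$ have the same form with $e=0$, by Lemma~\ref{lem:sample}(i) applied to $\Pi_j/n$. Lemma~\ref{lem:correct} provides Hermitian matrices $X_1$ and $X_2$ with the data of $\rho-\rho_0$ and $-\Pi/n$, respectively, and with norms $\lesssim n^{-1-c/2}$.

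Since $c$ does not depend on $t$, we can fix $t$ so small that both norms are at most $\eta/3$ with high probability. For $0\le x\le2$, the matrix
\[
\rho(x)=\rho_0+X_1+x\,(\Pi/n+X_2)
\]
then has exactly the data of $\rho$, and it satisfies $\rho(x)\ge x\Pi/n\ge0$. By (\ref{eq:trace}) and $n\eta\to0$, we have $\Tr\rho(0)\le\frac14+o(1)$, which proves (a). Since $\Tr\rho(2)\ge2-o(1)$, some $\rho(x)$ has unit trace. Its norm is at most $n^{-1+O(t)}+n^{-3/4}$, which is below $n^{-1/2}$ for small $t$. This proves (b). \qed

\section{Universal reconstruction from product projectors}

We now turn to observables $\ket v\bra v$, where $v$ is a tensor product of $k$ independent, identically distributed unit vectors in $\CC^d$. Their incoherence parameter is $\nu=n$. No rescaling makes them a tight frame, since rank-one observables have $(\Tr w)^2=\|w\|_2^2$, whereas tightness requires $\EE(\Tr w)^2=\EE\|w\|_2^2/n$. We write $H(v)=\bra vH\ket v$.

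\begin{definition}[Diffuse distribution]
A distribution of unit vectors $x\in\CC^d$ is diffuse if there are $\kappa\in(0,1]$ and $\Lambda\ge1$ such that $\EE|H(x)|^{-\kappa}\le\Lambda\|H\|^{-\kappa}$ for every nonzero Hermitian $H$.
\end{definition}

\begin{theorem}[Product projectors]\label{th:upper}
For every diffuse local distribution there is a constant $C$ with the following property. Let $k\ge2$, $1\le r\le n$, and
\[
m\ge n\,k^C\exp\big(C\sqrt{k\log r}\big).
\]
With probability at least $1-e^{-n}$ over independent product vectors $v_1,\dots,v_m$, all states $\rho$ of rank at most $r$ and all matrices $\sigma\ge0$ satisfy
\begin{equation}\label{eq:stable}
\|\sigma-\rho\|_1\le n^C\max_i|\sigma(v_i)-\rho(v_i)| .
\end{equation}
\end{theorem}

In particular, $\rho$ is the only positive semidefinite matrix with its data. It is therefore the unique solution of (\ref{eq:program}) once the constraint $\Tr X=1$ is added. The number of settings is $n\polylog(n)$ for $r=1$, and $n^{1+o(1)}$ for $r=n^{o(1)}$. Some power of $n$ is needed in (\ref{eq:stable}), because the data of the two orthogonal states $(\ket{0\dots0}\pm\ket{1\dots1})/\sqrt2$ differ by at most $2^{1-k}$.

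We first note that diffuseness extends to products. After enlarging $\Lambda$, we have on any $s$ subsystems
\begin{equation}\label{eq:negative}
\EE|H(v)|^{-\kappa}\le\Lambda^s\|H\|^{-\kappa}.
\end{equation}
To see this, expand $H$ in tensor products of a local orthonormal Hermitian basis. On one subsystem, each coefficient $h$ obeys $|h|\le\sqrt d\,\|H\|$, so the negative moment is at most $\Lambda d^{\kappa/2}|h|^{-\kappa}$. Integrating over the subsystems one at a time gives the bound $(\Lambda d^{\kappa/2})^s|h|^{-\kappa}$ for any coefficient $h$ on $s$ subsystems. The largest coefficient has modulus at least $d^{-s}\|H\|$.

\subsection{From the sample to typical vectors}

The following lemma combines random rank reduction, as in Ref.~\cite{syz}, with a generalization bound. The use of such bounds in tomography goes back to Aaronson \cite{aaronson}. Here we need a \emph{relative} error.

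\begin{lemma}[Relative approximation]\label{lem:general}
Let $\varepsilon,\delta\in(0,1/3]$, let $T\ge1$ be an integer, and put $\ell=\lceil4\varepsilon^{-2}\log(6m/\delta)\rceil$. Suppose that
\begin{equation}\label{eq:mcond}
m\ge C_0\,n(\ell+T)\,\delta^{-1}\log(1/\delta)
\end{equation}
for a suitable absolute constant $C_0$. With probability at least $1-e^{-n}$, the following holds for all $R\ge0$, all Hermitian $Q$ of rank at most $T$, and all $\zeta\ge0$. If $|R(v_i)-Q(v_i)|\le\zeta$ for every $i$, then
\[
\PP_v\big(|R(v)-Q(v)|>3\varepsilon R(v)+\zeta\big)\le3\delta .
\]
\end{lemma}

\begin{proof}
Consider the sets $\{v:Y(v)>b\}$, with $b$ real and $Y$ Hermitian of rank at most $\ell+T$. Writing $Y=UU^\dagger-VV^\dagger$, we see that membership is a quadratic inequality in $4n(\ell+T)+1$ real parameters. The class therefore has VC dimension $O(n(\ell+T))$ \cite{gj}. By (\ref{eq:mcond}) and the net theorem of Ref.~\cite{behw}, with probability at least $1-e^{-n}$ every such set of measure greater than $\delta$ contains a sample. We work on this event.

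Let $\tilde R=\ell^{-1}\sum_{j=1}^\ell R^{1/2}g_jg_j^\dagger R^{1/2}$, with independent standard complex Gaussian vectors $g_j$. For fixed $v$, the value $\tilde R(v)$ is $R(v)$ times an average of $\ell$ standard exponential variables. Thus
\begin{equation}\label{eq:jl}
(1-\varepsilon)R(v)\le\tilde R(v)\le(1+\varepsilon)R(v)
\end{equation}
fails with probability at most $2e^{-\ell\varepsilon^2/4}\le\delta/(3m)$. By a union bound and Markov's inequality, some realization satisfies (\ref{eq:jl}) at all samples and outside a set of measure $\delta$. For this realization,
\[
(1-\varepsilon)(Q(v)-\zeta)\le\tilde R(v)\le(1+\varepsilon)(Q(v)+\zeta)
\]
holds at all samples. Each of these two inequalities therefore fails on a set of measure at most $\delta$. Where both hold together with (\ref{eq:jl}), we get $(1-2\varepsilon)R(v)-\zeta\le Q(v)\le(1+3\varepsilon)R(v)+\zeta$.
\end{proof}

\subsection{From local to global low rank}

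Fix a block size $1\le s\le k$, and define $\delta$, $\varepsilon$, and $\lambda$ by
\begin{equation}\label{eq:parameters}
\delta=\frac1{8kd},\qquad 2(6\varepsilon)^\kappa\Lambda^{2s}=\delta^2,\qquad \lambda=e^{-1}r^{-\lceil k/s\rceil}.
\end{equation}

\begin{lemma}[A dominant direction]\label{lem:direction}
Let $R\ge0$ be nonzero, and let $Q$ be Hermitian with at most $r$ positive eigenvalues. Suppose that $|R(v)-Q(v)|\le6\varepsilon R(v)$ with probability at least $1-4\delta$. Then some unit vector $\phi$ satisfies
\[
\EE\frac{|\bra\phi R^{1/2}\ket v|^2}{R(v)}\ge\lambda .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:negative}), the pure state $\omega=R^{1/2}\ket v\bra vR^{1/2}/R(v)$ is defined almost surely. The largest eigenvalue of a state of von Neumann entropy $S$ is at least $e^{-S}$. It therefore suffices to show that $S(\EE\omega)\le\log(1/\lambda)$.

Divide the subsystems into $\lceil k/s\rceil$ blocks of sizes $s_b\le s$, and let $\EE_b$ denote the average over block $b$. We use the subadditivity of matrix entropy (cf.\ Ref.~\cite{chentropp}) in the form
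\begin{equation}\label{eq:entropy}
S(\EE\omega)\le\sum_b\EE\,S(\EE_b\omega).
\end{equation}
Indeed, with $\omega_{<b}=\EE_1\cdots\EE_{b-1}\omega$, the left side is the telescoping sum $\sum_b\EE\,D(\omega_{<b}\|\EE_b\omega_{<b})$ of relative entropies. By joint convexity, its $b$th term is at most $\EE\,D(\omega\|\EE_b\omega)=\EE\,S(\EE_b\omega)$.

Fix a block and the product vector $v'$ outside it. Let $R_b$ and $Q_b$ be the compressions of $R$ and $Q$ to the vectors $x\otimes v'$. By Markov's inequality, for $v'$ outside a set of measure $8\delta$ we have $|R_b(x)-Q_b(x)|\le6\varepsilon\|R_b\|$ with probability at least $1/2$ over $x$. For such $v'$, (\ref{eq:negative}) implies
\[
\|R_b-Q_b\|\le\theta\|R_b\|,\qquad\text{where}\quad\theta^\kappa=2(6\varepsilon)^\kappa\Lambda^s .
\]
The compression $Q_b$ has at most $r$ positive eigenvalues. Hence at most $r$ eigenvalues of $R_b$ exceed $\theta\|R_b\|$. The map $V:x\mapsto R^{1/2}(x\otimes v')$ satisfies $V^\dagger V=R_b$, so there is a projector $P$ of rank at most $r$ with $\|(\id-P)V\|^2\le\theta\|R_b\|$. A second use of (\ref{eq:negative}) gives
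\[
\Tr\big((\id-P)\,\EE_b\omega\big)\le\EE_b\min\Big\{1,\frac{\theta\|R_b\|}{R_b(x)}\Big\}\le\theta^\kappa\Lambda^s=\delta^2 .
\]
Thus the $r$ largest eigenvalues of $\EE_b\omega$ sum to at least $1-\delta^2$. This state has rank at most $d^{s_b}$, and the binary entropy of $\delta^2$ is at most $2\delta$. Consequently
\[
S(\EE_b\omega)\le\log r+2\delta+\delta^2s_b\log d .
\]
For the exceptional $v'$ we use the bound $s_b\log d$. Inserting both into (\ref{eq:entropy}) yields
\[
S(\EE\omega)\le\lceil k/s\rceil\log r+k\delta\,(2+9\log d)\le\lceil k/s\rceil\log r+1. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

In addition to (\ref{eq:parameters}), define $\zeta$, $\Gamma$, and $T$ by
\[
\Lambda^k(2\zeta)^\kappa=\delta,\qquad \Gamma=\log\frac1\zeta+\frac k\kappa\log\Lambda,\qquad T=r+\lfloor\Gamma/\lambda\rfloor+1 .
\]
Choose $s=\min\{k,1+\lfloor\sqrt{k\log r}\rfloor\}$ and put $W=k\exp\sqrt{k\log r}$. Then $1/\zeta=n^{O(1)}$, while $1/\varepsilon$, $1/\delta$, and $T$ are all $W^{O(1)}$. Hence (\ref{eq:mcond}) holds for $m=\lceil nW^C\rceil$ with a large constant $C$, and further samples can only help. We work on the event of Lemma~\ref{lem:general}.

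For $\sigma\ne\rho$, the matrix $H=(\sigma-\rho)/\|\sigma-\rho\|$ has at most $r$ negative eigenvalues. Suppose that $|H(v_i)|\le\zeta$ for all $i$. Call a decomposition $H=R-Q$ \emph{admissible} if $R\ge0$, and $Q$ has rank at most $T$ and at most $r$ positive eigenvalues.

By (\ref{eq:negative}), $|H(v)|>2\zeta$ with probability at least $1-\delta$. For any admissible decomposition, Lemma~\ref{lem:general} then gives
\[
2\zeta<|H(v)|\le6\varepsilon R(v)
\]
with probability at least $1-4\delta$. In particular, $\|R\|\ge\zeta$, and Lemma~\ref{lem:direction} applies. Jensen's inequality and (\ref{eq:negative}) show that
\begin{equation}\label{eq:potential}
\Phi(R):=\EE\log R(v)\ge-\kappa^{-1}\log\EE\,R(v)^{-\kappa}\ge-\Gamma .
\end{equation}

Start with the decomposition of $H$ into its positive and negative parts. It is admissible, with $\operatorname{rank}Q\le r$ and $\Phi(R)\le0$. Take $\phi$ from Lemma~\ref{lem:direction}, and subtract $R^{1/2}\ket\phi\bra\phi R^{1/2}$ from both $R$ and $Q$. The new $R$ is positive semidefinite. The rank of $Q$ grows by at most one, and its number of positive eigenvalues does not grow. Since $\log(1-x)\le-x$, the value of $\Phi$ falls by at least $\lambda$.

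After $\lfloor\Gamma/\lambda\rfloor+1$ such steps we reach an admissible decomposition which violates (\ref{eq:potential}). This contradiction shows that $\max_i|H(v_i)|>\zeta$. Since $\|H\|_1\le n$, inequality (\ref{eq:stable}) follows. \qed

\section{Applications}

\subsection{Local random observables}

Let $u$ be uniformly distributed over the Hermitian $2\times2$ matrices of unit Frobenius norm. This is the local frame which Ref.~\cite{source} compares numerically with its global counterpart. The global frame needs only $n\polylog(n)$ settings. Theorem~\ref{th:lower} shows that the local one is polynomially worse, and for the program (\ref{eq:program}) we can give an explicit exponent.

\begin{theorem}[Explicit exponent]\label{th:explicit}
For this frame, let $\rho=\ket{0\dots0}\bra{0\dots0}$ and $m=o\big((2-\pi/2)^{-k}\big)$. Then the optimal value of (\ref{eq:program}) tends to zero in probability. In particular, the program fails with high probability for $m\le n^{1.22}$.
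\end{theorem}

\begin{proof}
Put $t=1/\sqrt2$, $\tau_1=\frac12\operatorname{diag}(1+t,1-t)$, and $\tau=\tau_1^{\otimes k}$. The pair $(x,z)$ of diagonal entries of $u$ is uniform on the unit disc, and $\Tr(\tau_1u^2)=\frac12(1+t(x^2-z^2))$. In polar coordinates, with $s=x^2+z^2$,
\begin{align*}
F:=\EE\frac{x^2}{\Tr(\tau_1u^2)}
&=\int_0^1\!\!\int_0^{2\pi}\frac{s(1+\cos\varphi)}{1+ts\cos\varphi}\,\frac{{\rm d}\varphi}{2\pi}\,{\rm d}s
=\int_0^1\Big(\frac1t+\frac{s-1/t}{\sqrt{1-t^2s^2}}\Big){\rm d}s\\
&=\frac1t+\frac{1-\sqrt{1-t^2}-\arcsin t}{t^2}=2-\frac\pi2 .
\end{align*}
Reflection symmetry in the other coordinates of $u$ gives $\EE[xu/\Tr(\tau_1u^2)]=F\ket0\bra0$.

Let $\delta=mF^k$, which tends to zero. Set $a_i=(w_i,\rho)/\Tr(\tau w_i^2)$, $L=\sum_ia_iw_i$, and $L_j=L-a_jw_j$. We have $\EE\,a_i^2\Tr(\tau w_i^2)=F^k$ and $\EE\,a_iw_i=F^k\rho$. Hence $\EE\Tr(\tau L^2)\le\delta+\delta^2$, and the same bound holds for $L_j$. The matrix $X=\frac12(\tau L+L\tau)$ therefore satisfies $\|X\|_1\le\|\tau^{1/2}\|_2\|\tau^{1/2}L\|_2\to0$ in probability.

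The errors in its data are $e_j=(w_j,X-\rho)=\operatorname{Re}\Tr(w_j\tau L_j)$. By (\ref{eq:tight}),
\[
n\,\EE\|e\|_2^2\le\frac{m\|\tau\|}{n}(\delta+\delta^2)=\Big(\frac{1+t}{4F}\Big)^k(\delta^2+\delta^3)\to0,
\]
because $(1+t)/4<0.427<F$. For this frame $q=1/8$, and $m\le n^{1.23}$ for large $k$. By (\ref{eq:gram}), $\|G-\id\|\le1/2$ with high probability. The matrix $Y=\sum_i(G^{-1}e)_iw_i$ then has data $e$ and satisfies $\|Y\|_1^2\le n\|Y\|_2^2\le2n\|e\|_2^2$. Thus $X-Y$ is feasible, and its trace norm tends to zero. Finally, $-\log_2F>1.22$.
\end{proof}

\subsection{Coherent-state projections on many modes}

Eight-port homodyne detection gives access to the Husimi function, which is proportional to $\bra{\alpha_1,\dots,\alpha_k}\rho\ket{\alpha_1,\dots,\alpha_k}$. Fix a cutoff of $N\ge1$ photons per mode, so that $n=(N+1)^k$. Draw all amplitudes independently from a complex Gaussian distribution of fixed positive width.

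\begin{corollary}[Husimi samples]\label{cor:husimi}
With high probability, the values of the Husimi function at $O(n\polylog(n))$ such random points determine every pure state below the cutoff among all states below the cutoff. For rank $n^{o(1)}$, a number $n^{1+o(1)}$ of points suffices. The constants, including the power of the logarithm, depend on $N$ and on the width.
\end{corollary}

\begin{proof}
Let $x$ be the normalized truncation of $\ket\alpha$. Up to known nonzero factors, the data are those of Theorem~\ref{th:upper}, so we need only check that $x$ is diffuse. We have $H(x)=p_H(\alpha)/p_\id(\alpha)$, where
\[
p_H(\alpha)=\sum_{j,l=0}^N\frac{H_{jl}\,\bar\alpha^j\alpha^l}{\sqrt{j!\,l!}} .
\]
The map $H\mapsto p_H$ is injective, so $(\EE p_H^2)^{1/2}$ is a norm equivalent to $\|H\|$. For real polynomials of degree at most $2N$ in Gaussian variables, the Carbery--Wright inequality \cite{cw} states that
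\[
\PP\big(|p_H|\le\epsilon\,(\EE p_H^2)^{1/2}\big)=O\big(N\epsilon^{1/(2N)}\big).
\]
With $\kappa=1/(8N)$, it follows that $\EE|p_H|^{-2\kappa}=O(\|H\|^{-2\kappa})$. Since $\EE p_\id^{2\kappa}$ is finite, the Cauchy--Schwarz inequality proves diffuseness.
\end{proof}

The same argument, applied to quadratic forms in a Gaussian vector, shows that Haar-random local vectors are diffuse.

\section{Summary}

We have studied compressed sensing with independently sampled product observables at fixed local dimension.
\begin{itemize}
\item Among tensor powers of normalized tight frames, the Fourier-type condition of Ref.~\cite{source} is necessary as well as sufficient (Corollary~\ref{cor:class}). Any fixed departure from unitarity costs a power of the dimension, even with exact data and with positivity taken into account.
\item For uniformly random single-qubit observables, the program (\ref{eq:program}) needs more than $n^{1.22}$ settings (Theorem~\ref{th:explicit}). We have not determined the optimal exponent.
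\item Diffuse product projectors recover all pure states from $n\polylog(n)$ settings (Theorem~\ref{th:upper}). For $r\ge2$, our bound is larger than $rn\polylog(n)$, and we do not know whether this is necessary.
\item The classification does not cover frames whose elements have varying Frobenius norm. In particular, it leaves open the tensor powers of the scaled displacement and Wigner frames of Ref.~\cite{source}.
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:heavy} for $p=1/d$}

In this case the rank-one elements account for all of $\EE(\Tr u)^2$. Almost surely, $u$ is therefore either a rank-one projector up to sign, or traceless. A traceless $u$ has $\|u\|^2\le1-1/d$. The rank-one elements contribute $\EE[(\Tr u)u]=\id/d^2$ to $\EE u^2=\id/d$. Hence
\begin{equation}\label{eq:weighted}
\EE\big[\|u\|^2u^2\big]\le\frac1d\Big(\frac1d+\Big(1-\frac1d\Big)^2\Big)\id=:d^{-1-c_0}\id,
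\end{equation}
with $c_0>0$. Put $\beta=\min\{1/20,c_0/8\}$.

Call $w$ heavy if at most $\epsilon k$ of its factors are traceless. For a sufficiently small constant $\epsilon\in(0,\beta]$, this has probability at most $\sum_{l\le\epsilon k}\binom kl d^{l-k}\le n^{-1+\beta}$. A heavy observable has rank at most $n^\beta$. Consequently $|J|\lesssim n^\beta$ and $\Tr(\id-\Pi)\lesssim n^{2\beta}$.

For (i), note that $\|w_j\|\le(1-1/d)^{\epsilon k/2}$ when $j\notin J$. With $r_j=\Tr(\id-\Pi_j)\le\Tr(\id-\Pi)$, we also have
\[
\|(\id-\Pi_j)w_j\|_2^4\le r_j\,\|w_j\|^2\,\Tr\big((\id-\Pi_j)w_j^2\big).
\]
By (\ref{eq:weighted}), the expectation of the right side over $w_j$ is at most $r_j^2n^{-1-c_0}$. Divide by $r_j^2$, sum over the $j$ with $r_j>0$, and apply Markov's inequality. This gives $\|(\id-\Pi_j)w_j\|_2^4\lesssim n^{4\beta-c_0}\le n^{-c_0/2}$, which proves (i).

For (ii), first consider samples of the form $w_j=\pm\ket\phi\bra\phi$. Their expected number is $mp^k\le n^t$. For each of them, $|\langle\phi|\Psi\rangle|^2$ is exponential with mean at least $\|\tau^{-1}\|^{-1}$, and so it is below $2\eta$ with probability at most $2n^{-2t}$. With high probability, all these samples therefore have $|y_j|\ge\eta$. The number $z_j=y_j-\eta\Tr w_j$ is then zero or has the sign of the nonzero eigenvalue of $w_j$.

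Every other heavy sample is traceless, with trace norm at least one and rank at most $n^\beta$. Its largest and smallest eigenvalues have opposite signs and modulus at least $n^{-\beta}/2$.

Choose unit eigenvectors $\phi_j^\pm$ for the largest and smallest eigenvalues, as functions of $w_j$. For each $j\in J$, we can now select $\phi_j\in\{\phi_j^+,\phi_j^-\}$ and $b_j\ge0$ such that
\[
b_j\bra{\phi_j}w_j\ket{\phi_j}=y_j-\eta\Tr w_j,\qquad b_j\lesssim n^{-1+\beta}.
\]
Set $K=\sum_{j\in J}b_j\ket{\phi_j}\bra{\phi_j}$, so that $\Tr K\lesssim n^{-1+2\beta}$. For every index $i$, the error to be bounded in (ii) is $\sum_{j\in J\setminus\{i\}}b_j\bra{\phi_j}w_i\ket{\phi_j}$. By independence and (\ref{eq:tight}),
\[
\EE\sum_{j\in J}\sum_{i\ne j}\sum_\pm\bra{\phi_j^\pm}w_i\ket{\phi_j^\pm}^2\le2m^2n^{-3+\beta}.
\]
Each of these overlaps thus has modulus $\lesssim n^{(-1+\beta)/2}$, and each error has modulus $\lesssim n^{-3/2+5\beta/2}\le n^{-11/8}$. For small $t$, this proves (ii). \qed

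\end{document}
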